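# The Thrust Cost of an Orientation Funnel for a Surface Vehicle That Cannot Brake

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much thrust an unmanned surface vehicle (USV) with one forward-only stern thruster needs to keep a reference point inside constant distance and orientation funnels for all time. The hull is a planar rigid body with diagonal drag, and its initial motion may be chosen. For linear drag, enough thrust holds any pair of funnels against references and disturbances of any given size. As the orientation width $\rho$ tends to zero, and the distance funnel then shrinks to a point $d$, the least such thrust multiplied by $\rho^2$ tends to an explicit constant $K(d)$. When $d$ is between one half and five times the distance to the centre of percussion, pulsed thrust improves on steady circling by an explicit factor. For linear-plus-quadratic drag, an explicit inequality decides, apart from the case of equality, whether the required thrust vanishes with the disturbances and the reference motion. Finally, quadratic sway and yaw drag make narrow orientation funnels infeasible at any thrust if the closed distance funnel avoids an explicit point and interval.

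## I. Introduction

Many small surface vehicles have a single steerable thruster that only pushes forward. Such a vehicle cannot brake, and every steering action also drives it ahead. This conflicts with a common way of specifying tracking performance, in which a reference point must stay in front of the bow and beyond a minimum distance.

Funnel control [2] and prescribed performance control [3] enforce bounds of this kind with little model knowledge, and have been applied to underactuated marine vehicles [4]. Lapandić, Verginis, Dimarogonas and Wahlberg [1] combine distance and orientation funnels with a motion planner for a USV with a forward-only thruster. Their stability theorem gives sufficient conditions, one of which is that the applied thrust stays above a positive constant. Their experiment bounds the sine of the bearing error by $0.9999$. We ask what a tighter orientation funnel costs when any controller is allowed.

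Work on input constraints provides feasibility conditions [5] or adapts the funnel under saturation [6], [7]. Recent polar-coordinate designs for vessels assume a reference speed bounded away from zero [8] or a surge force of either sign [9]. Visibility maintenance [10] and circumnavigation [11] have been studied for kinematic vehicles. Weather-optimal positioning [12] points the bow at a fixed centre and balances the thrust against an environmental force. To our knowledge, the least thrust needed for the funnels of [1] has not been determined.

The vehicle can avoid braking by circling the reference sideways, so that its thrust supplies the centripetal force. For a rigid-body hull whose initial motion may be chosen, our contributions are the following.

1) For linear drag, we find the least thrust for narrow funnels. In the iterated limit of Theorem 2, it is $K(d)/\rho^2$ to leading order, where

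$$
K(d)=\frac{k_v^2(d-d_1)^2}{m\,d}\,\Theta(d),\qquad 
\Theta(d)=\begin{cases}\dfrac{27\,\ell\,(d-\ell)^2}{2(d+\ell)^3}, & \ell/2<d<5\ell,\\[2mm] 1,&\text{otherwise.}\end{cases}\tag{1}
$$

Here $m$ is the mass, $k_v$ the sway damping, and $\ell$ and $d_1$ locate the centre of percussion and the low-speed pivot point. A saturated feedback approaches this constant, and no controller does better. Steady circling gives (1) with $\Theta$ replaced by $1$.

2) For funnels of any width, we decide, apart from a boundary case, whether arbitrarily small disturbances and reference motions can be handled with arbitrarily small thrust.

3) For quadratic sway and yaw drag, we show that outside an explicit set of distances no thrust holds a sufficiently narrow orientation funnel.

Several of our tools are borrowed. Removing an input by passing to the centre of percussion is standard for aircraft [13] and vessels [9]. Our low-speed argument is related to the unicycle reduction in [9]. We use a boundary-layer feedback as in [14], and bound time averages through auxiliary functions as in [15]. That periodic operation can beat steady operation is known from aircraft cruise [16].

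Section II states the problem. Section III gives the controller and proves its optimality. Section IV treats general funnels and quadratic drag, Section V gives examples, and Section VI concludes.

## II. Problem Formulation

Let $p\in\mathbb R^2$ be the position, $\psi$ the heading, $R(\psi)$ the planar rotation matrix, and $\nu=[u,v,r]^T$ the surge, sway and yaw velocities. We consider

$$
\begin{aligned}
\dot p&=R(\psi)[u,v]^T,\qquad \dot\psi=r,\\
m\dot u&=mvr-D_u(u)+X+\tau_{d,1},\\
m\dot v&=-mur-D_v(v)+Y+\tau_{d,2},\\
I_z\dot r&=-D_r(r)-hY+\tau_{d,3}.
\end{aligned}\tag{2}
$$

The thruster is a distance $h>0$ behind the centre of mass, and $\tau_d$ is a disturbance. The drag is $D_i(s)=k_is+q_i|s|s$ with $k_i>0$ and $q_i\ge0$. It is called *linear* if all $q_i$ vanish. This is the model of [1] with its unknown terms specified as rigid-body Coriolis forces, drag and disturbances. Unequal added masses are not covered. The admissible inputs are

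$$
X=F_T\cos\alpha_r,\quad Y=F_T\sin\alpha_r,\quad 0\le F_T\le\bar F_T,\quad|\alpha_r|\le\bar\alpha_r,\tag{3}
$$

with $\bar\alpha_r\in(0,\pi/2)$ fixed.

Let $z=[x,y]^T=R(\psi)^T(p_{\rm des}-p)$ be the reference point in the body frame. The distance and orientation errors of [1] are $e_d=|z|$ and $e_o=-y/|z|$. For $0<a<b$ and $0<\rho<1$, the objective is to keep $z$ in

$$
\mathcal F=\{z:\ x>0,\ a<|z|<b,\ |y|<\rho|z|\}.\tag{4}
$$

A *scenario of size* $W$ consists of a $C^2$ reference and a measurable disturbance with $|\dot p_{\rm des}|,|\ddot p_{\rm des}|,|\tau_d|\le W$, in fixed units. The reference may stop or reverse.

A limit $\bar F_T$ *holds* $\mathcal F$ at size $W$ if there are a causal controller satisfying (3) and a nonempty open set of initial values of $(z,\dot z,r)$ from which $z(t)\in\mathcal F$ for all $t\ge0$, in every scenario of size $W$. Let $F_W\in[0,\infty]$ be the infimum of these limits, and put $F^*=\inf_{W>0}F_W$. Enlarging $\mathcal F$ cannot increase either quantity.

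**Problem 1.** Determine when $F^*$ is zero, positive or infinite, and how $F^*$ and $F_W$ grow as $\rho\to0$.

The answers involve the lengths

$$
\ell=\frac{I_z}{mh},\qquad d_1=\frac{k_r}{hk_v},\qquad y_1=\frac{k_r\cot\bar\alpha_r}{hk_u},\qquad d_2=\sqrt{\frac{q_r}{hq_v}},\tag{5}
$$

the last of which is used only when $q_v,q_r>0$.

## III. Main Results

In the derivations we choose the unit of mass so that $m=1$. We write $\operatorname{sat}(s)=\max\{-1,\min\{1,s\}\}$. The letters $c$ and $C$ denote positive constants that may change from line to line.

### A. Transformed dynamics

From now on, $[u,v]^T$ denotes the relative velocity $R(\psi)^T(\dot p-\dot p_{\rm des})$. Then

$$
\dot x=-u+ry,\qquad\dot y=-v-rx.\tag{6}
$$

The three velocity equations in (2) keep their form if $\tau_d$ absorbs $-R^T\ddot p_{\rm des}$ and the change in drag. For linear drag the new disturbance is bounded by $CW$. In general it tends to zero with $W$, uniformly on bounded sets of velocities.

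The sway velocity $w$ of the centre of percussion has an input-free equation. Without disturbances,

$$
w:=v+\ell r=-\dot y-(x-\ell)r,\qquad \dot w=-ur-D_v(v)-D_r(r)/h.\tag{7}
$$

A *steady turn* is an undisturbed solution with constant $z$ and constant $r=\omega\ne0$. It has $u=\omega y$ and $v=-\omega x$, and is characterized by

$$
\omega^2y=\Gamma(x,\omega),\qquad X=\omega^2x+D_u(\omega y),\qquad Y=-D_r(\omega)/h,\tag{8}
$$

where, for $x>0$,

$$
\Gamma(x,s)=D_v(xs)-D_r(s)/h=k_v(x-d_1)s+(q_vx^2-q_r/h)|s|s.
$$

The constant (1) comes from optimizing a duty cycle $\lambda$. For $d>0$, put

$$
H(\lambda)=\max\{d+\ell-2\ell\lambda,\ \ell-d\},\qquad G=\max_{0\le\lambda\le1}\sqrt\lambda\,H(\lambda).\tag{9}
$$

On $[0,1]$, the function $\sqrt\lambda(d+\ell-2\ell\lambda)$ is largest at $\lambda=\min\{1,(d+\ell)/(6\ell)\}$. Its maximum is $\sqrt{2(d+\ell)^3/(27\ell)}$ for $d\le5\ell$, and $d-\ell$ otherwise. The identity

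$$
2(d+\ell)^3-27\ell(d-\ell)^2=(2d-\ell)(d-5\ell)^2
$$

compares this maximum with $\ell-d$. It gives $G^2=2(d+\ell)^3/(27\ell)$ for $\ell/2<d<5\ell$, and $G^2=(d-\ell)^2$ otherwise. Hence

$$
K(d)=\frac{k_v^2(d-\ell)^2(d-d_1)^2}{d\,G^2}.\tag{10}
$$

### B. Control Design

Let the drag be linear. Fix $d\in(a,b)$ with $d\ne\ell$, and fix $A>K(d)$. We design a controller for the limit $\bar F_T=A/\rho^2$.

*1) Periodic pattern:* We choose $\Omega>0$ and smooth 1-periodic functions $\phi$ and $\zeta$, with $\zeta$ vanishing near the integers, such that

$$
\begin{gathered}
0<\phi<A,\qquad|\zeta|<d,\qquad\int_0^1\phi=d\Omega^2,\\
J:=\int_0^1\zeta\,(\phi-\ell\Omega^2)>k_v|d-\ell||d-d_1|\,\Omega.
\end{gathered}\tag{11}
$$

To see that this is possible, let $\lambda$ attain the maximum in (9). Take $\phi=A\mathbf 1_{[0,\lambda]}$, $\Omega^2=\lambda A/d$ and $\zeta=d\operatorname{sgn}(\phi-\ell\Omega^2)$. Then

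$$
J=d\Omega^2\big(|d-\ell\lambda|+(1-\lambda)\ell\big)=d\Omega^2H(\lambda)=\sqrt{Ad}\,G\,\Omega,
$$

so the last inequality in (11) follows from (10). Being strict, it survives $L^1$ approximation of $\phi$ and $\zeta$ by functions with the required properties, with $\Omega$ recomputed from the mean of $\phi$.

Let $\chi$ be the 1-periodic solution of $\chi''=d\Omega^2-\phi$ with $\chi(0)=0$. We use the fast time $\theta=t/\rho$, and primes on signals denote $d/d\theta$. For a period $T>0$, the desired body-frame position is

$$
z^\circ(\theta)=\big[\,d+T^2\chi(\theta/T),\ \ \rho\,\sigma_k\zeta(\theta/T)\,\big]^T,\qquad kT\le\theta<(k+1)T.\tag{12}
$$

*2) Regulation of the yaw rate:* With $\hat r=\rho r$, the sign $\sigma_k$ is chosen once per period:

$$
\sigma_k=1\ \text{ if }\hat r(kT)\le\Omega,\qquad\sigma_k=-1\ \text{ otherwise}.\tag{13}
$$

The signal $z^\circ$ is smooth because $\zeta$ vanishes near the switching times.

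*3) Thrust and rudder:* Choose $0<A_0<\min\phi$ and $\alpha_0\in(0,\bar\alpha_r]$ with $A\cos\alpha_0>\max\phi$. Define $\tilde z=z-z^\circ$ and $\xi=(\tilde z'+\tilde z)/\rho^2$, and set

$$
\begin{aligned}
F_T&=\frac1{\rho^2}\Big(\frac{A+A_0}2+\frac{A-A_0}2\operatorname{sat}\xi_1\Big),\\
\alpha_r&=-\alpha_0\operatorname{sgn}(d-\ell)\operatorname{sat}\xi_2.
\end{aligned}\tag{14}
$$

These inputs satisfy (3) by construction.

### C. Stability

**Theorem 1.** *Consider the design (11)–(14) for linear drag, and let $W>0$. For every sufficiently small $T$ there is $\rho_0>0$ with the following property. If $\rho\le\rho_0$ and*

$$
|\tilde z(0)|_\infty<\rho^2,\qquad|\xi(0)|_\infty<1,\qquad|\hat r(0)-\Omega|<\rho,\tag{15}
$$

*then in every scenario of size $W$ the solution is global, its velocities are bounded, and $z(t)\in\mathcal F$ for all $t\ge0$.*

**Remark 1.** The controller measures only $z$, $\dot z$ and $r$. The hull parameters enter through its tuning. The positive lower bound on the thrust assumed in [1] is enforced here by (14). Condition (15) requires the vehicle to be circling already.

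**Remark 2.** With $z$ held at $(d,0)$, equation (7) gives $(d-\ell)\dot r=-k_v(d-d_1)r$. These zero dynamics are unstable when $d$ lies strictly between $\ell$ and $d_1$. The same rule (13) covers the stable and the unstable case.

*Proof of Theorem 1:* We first show that $z$ follows $z^\circ$, and then that the yaw rate stays near its set value.

**Part I:** Put $\hat u=\rho u$, $\hat v=\rho v$, $\hat w=\rho w$, $\hat X=\rho^2X$ and $\hat Y=\rho^2Y$. Then $x'=-\hat u+\hat ry$, $y'=-\hat v-\hat rx$, and

$$
\begin{aligned}
\hat u'&=\hat v\hat r-\rho k_u\hat u+\hat X+O(\rho^2),\\
\hat v'&=-\hat u\hat r-\rho k_v\hat v+\hat Y+O(\rho^2),\\
\ell\hat r'&=-\rho k_vd_1\hat r-\hat Y+O(\rho^2),
\end{aligned}
$$

where the last terms contain the disturbances. Define

$$
P=-(x-\ell)\hat w=(x-\ell)^2\hat r+(x-\ell)y',\qquad P_0=(d-\ell)^2\Omega.
$$

On each period the closed loop is locally Lipschitz in the state and measurable in time. By (15), $P(0)-P_0=O(\rho)$. Let $[0,\theta_{\max})$ be the maximal interval on which the solution exists and

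$$
|\tilde z|_\infty<2\rho^2,\qquad|\xi|_\infty<2,\qquad|P-P_0|<2\sqrt\rho.\tag{16}
$$

Write $f\simeq g$ if $|f-g|\le CT+C_T\sqrt\rho$ on this interval, where $C$ is independent of $T$ and neither constant depends on $\rho$ or on the scenario. This error is arbitrarily small if $T$ and then $\rho$ are small.

By (16), $|\tilde z'|_\infty<4\rho^2$. Hence $x\simeq d$ and $x'\simeq y\simeq y'\simeq0$. The definition of $P$ then gives $\hat r\simeq\Omega$, so $\hat u\simeq0$ and $\hat v\simeq-d\Omega$. Differentiating the kinematics yields

$$
x''\simeq d\Omega^2-\hat X,\qquad y''\simeq\frac{d-\ell}{\ell}\hat Y.
$$

The components of $z^{\circ\prime\prime}$ are $d\Omega^2-\phi(\theta/T)$ and $O(\rho/T^2)$. Therefore

$$
\rho^2\xi_1'\simeq\phi(\theta/T)-\hat X,\qquad\rho^2\xi_2'\simeq\frac{d-\ell}{\ell}\hat Y.
$$

If $\xi_1\ge1$, then $\hat X\ge A\cos\alpha_0>\max\phi$. If $\xi_1\le-1$, then $\hat X\le A_0<\min\phi$. If $|\xi_2|\ge1$, then $(d-\ell)\hat Y\operatorname{sgn}\xi_2\le-|d-\ell|A_0\sin\alpha_0$. Thus $|\xi_i|$ decreases whenever it is at least $1$, and $|\xi|_\infty\le1$ throughout. From $\tilde z'=-\tilde z+\rho^2\xi$ we obtain $|\tilde z|_\infty\le\rho^2$.

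**Part II:** Using (7) and $\hat u=\hat ry-x'$, we compute

$$
P'=x'y'+(x-\ell)y\hat r^2-\rho k_v(x-\ell)\big(y'+(x-d_1)\hat r\big)+O(\rho^2).\tag{17}
$$

On the $k$-th period, $x'=T\chi'+O(\rho^2)$, $y=\rho\sigma_k\zeta+O(\rho^2)$ and $y'=\rho\sigma_k\zeta'/T+O(\rho^2)$, with $\chi',\zeta,\zeta'$ evaluated at $\theta/T$. Hence

$$
P'/\rho\simeq\sigma_k\big(\chi'\zeta'+(d-\ell)\Omega^2\zeta\big)-k_v(d-\ell)(d-d_1)\Omega.
$$

In particular, $P$ varies by less than $\sqrt\rho/4$ within a period. Integration by parts gives $\int_0^1\chi'\zeta'=\int_0^1\zeta(\phi-d\Omega^2)$. Over a complete period, therefore,

$$
\frac{P((k+1)T)-P(kT)}{\rho T}\simeq\sigma_kJ-k_v(d-\ell)(d-d_1)\Omega.
$$

By (11), this increment has the sign of $\sigma_k$.

At the sampling times, $P(kT)-P_0=(d-\ell)^2(\hat r(kT)-\Omega)+O(\rho^2)$. If $|P(kT)-P_0|>\sqrt\rho/2$, rule (13) thus directs the increment towards $P_0$. By induction, $|P(kT)-P_0|\le\sqrt\rho$ at every sampling time, and $|P-P_0|\le\frac54\sqrt\rho$ in between.

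All three bounds in (16) hold with a margin, and they bound $(z,\nu)$. Hence $\theta_{\max}=\infty$. Finally, $|z|\simeq d\in(a,b)$ and $|y|\le\rho(\max|\zeta|+\rho)<\rho x$, so $z\in\mathcal F$. ∎

### D. Consequences of the input constraints

For the lower bounds we may fix the reference and remove the disturbance. A *sustained motion* is a solution of (2)–(3) on $[0,\infty)$ with $p_{\rm des}$ constant, $\tau_d=0$, $z(t)\in\overline{\mathcal F}$ and $\inf_tX(t)>0$.

**Lemma 1.** *If no sustained motion exists with limit $\bar F_T$, then $F^*\ge\bar F_T$.*

*Proof:* Otherwise some limit $F'<\bar F_T$ holds $\mathcal F$ at some size $W$. Apply the corresponding controller with a constant reference and $\tau_d=[\varepsilon,0,0]^T$, where $0<\varepsilon\le\min\{W,\bar F_T-F'\}$. The pair $(X+\varepsilon,Y)$ is admissible for the limit $\bar F_T$ and generates the same motion without disturbance. ∎

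For a bounded measurable signal $f$, let $\langle f\rangle$ be the limit of $n^{-1}\int_0^nf\,dt$ along a fixed free ultrafilter on $\mathbb N$. This average is linear and positive, satisfies the Cauchy–Schwarz inequality, and ignores finite time intervals. It vanishes on the derivative of any bounded Lipschitz signal. We write $Q=\langle r^2\rangle$.

**Lemma 2.** *Every sustained motion has the following properties. The constants and the smallness conditions on $\rho$ depend only on the hull, $\bar\alpha_r$, $a$ and $b$, and not on $\bar F_T$.*

*(a) The velocities are bounded, and*

$$
\limsup_{t\to\infty}|\nu|\le C\bar F_T,\qquad\langle|\nu|\rangle\le C\langle X\rangle.\tag{18}
$$

*(b) For small $\rho$,*

$$
0<\langle X+|\nu|+|\nu|^2\rangle\le CQ,\qquad\langle\dot y^2\rangle\le C\rho Q.\tag{19}
$$

*(c) For linear drag,*

$$
\limsup_{t\to\infty}|\nu|\le C\sqrt{\bar F_T}.\tag{20}
$$

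*Proof:* (a) Let $E=u^2+v^2+I_zr^2$. The Coriolis terms do no work and $|Y|\le X\tan\bar\alpha_r$. Hence $\frac d{dt}\sqrt E\le-c\sqrt E+CX$ almost everywhere, which gives (a).

(b) Put $S=\langle X+|\nu|+|\nu|^2\rangle>0$. By (2) and (6), $|\ddot y|\le C(X+|\nu|+|\nu|^2)$. Since $|y|\le\rho b$,

$$
\langle\dot y^2\rangle=-\langle y\ddot y\rangle\le C\rho S.
$$

As $v=-\dot y-rx$, it follows that $\langle v^2+|vr|\rangle\le C(Q+\rho S)$. With $\kappa=q_u+1$,

$$
\frac d{dt}\big(e^{-\kappa x}u\big)\ge e^{-\kappa x}\big(X+u^2+vr-k_uu-\kappa ury\big).
$$

Moreover, $u=ry-\dot x$ gives $\langle e^{-\kappa x}u\rangle=\langle e^{-\kappa x}ry\rangle=O(\rho S)$. Averaging the last display yields $\langle X+u^2\rangle\le C(Q+\rho S)$. Together with (18), this gives $S\le C(Q+\rho S)$, and (19) follows for small $\rho$.

(c) By (a), $|\ddot p|+|\dot r|\le C\bar F_T$ for large $t$. Since $p$ stays in a disc of radius $b$, Taylor's formula on an interval of length $\bar F_T^{-1/2}$ gives $|\dot p|\le C\sqrt{\bar F_T}$. The line of sight turns at rate at most $|\dot p|/a$, and the heading stays within $\pi/2$ of it. Thus $\psi$ changes by at most $C$ on such an interval. Taylor's formula for $\psi$ now gives $|r|\le C\sqrt{\bar F_T}$. ∎

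The angular momentum of the centre of percussion about the reference is

$$
L=yu-(x-\ell)w=(x-\ell)^2r+(x-\ell)\dot y+yu.
$$

By (6) and (7), $\dot L=y(\dot u-rw)+(x-\ell)(D_v(v)+D_r(r)/h)$. Substituting $\dot u$ gives

$$
\dot L=y\big(X-\ell r^2-D_u(u)\big)+(x-\ell)\big(D_v(v)+D_r(r)/h\big).\tag{21}
$$

Suppose that $\ell\notin[a,b]$ and $\rho$ is small. Then $x\in[a\sqrt{1-\rho^2},b]$ stays away from $\ell$. Put $s=L/(x-\ell)^2$ and $\beta=|\dot y|+\rho|u|$. We have

$$
|r-s|+|v+xs|\le C\beta,\qquad|s|+\beta\le C|\nu|,\qquad\langle\beta^2\rangle\le C\rho Q.
$$

Consequently $\langle|s^2-r^2|\rangle\le C\sqrt\rho\,Q$, and (21) becomes

$$
(x-\ell)\Gamma(x,s)=-\dot L+y(X-\ell r^2)+\mathcal E,\qquad|\mathcal E|\le C\beta(1+|\nu|).\tag{22}
$$

For linear drag, $|\mathcal E|\le C\beta$.

### E. Optimality

**Theorem 2.** *Let the drag be linear and let $W>0$.*

*(i) $F_W$ is finite for every funnel, and $\limsup_{\rho\to0}\rho^2F_W\le\inf_{a<d<b}K(d)$.*

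*(ii) If $\ell,d_1\notin[a,b]$, then $\liminf_{\rho\to0}\rho^2F^*>0$.*

*(iii) For every $d>0$, the funnels with $(a,b)=(d-\delta,d+\delta)$ satisfy*

$$
\lim_{\delta\to0}\ \liminf_{\rho\to0}\rho^2F^*=\lim_{\delta\to0}\ \limsup_{\rho\to0}\rho^2F_W=K(d).\tag{23}
$$

**Remark 3.** The limit does not depend on $W$. To leading order, following a manoeuvring reference costs the same as facing a fixed point under arbitrarily weak disturbances.

**Remark 4.** By (8), a steady turn with linear drag has $\omega y=k_v(x-d_1)$. For $d\ne d_1$, the cheapest steady turn in the funnel therefore gives the constant (1) with $\Theta=1$. It is strictly suboptimal exactly when $\ell/2<d<5\ell$. Identity (21) explains why. While the vehicle coasts, $X-\ell r^2$ is negative. Moving the reference to the other side of the bow during that phase lets both the powered and the coasting phase counteract the drag term.

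**Remark 5.** All lower bounds in this paper are proved by excluding sustained motions, so they also restrict the hypotheses of [1, Theorem 1] for the hull (2). If the reference comes to rest in calm water, a solution that keeps the funnels with thrust above a positive constant becomes a sustained motion. Decaying funnels are covered too, since they eventually lie in any constant funnel slightly larger than their limit.

*Proof of Theorem 2:* Part I gives the order of growth, and Part II gives the constant.

**Part I:** Theorem 1 and the continuity of $K$ give the bound in (i). Finiteness for all $\rho$ follows by monotonicity.

For (ii), consider a sustained motion. Multiply (22) by $L$ and average. Since $\langle L\dot L\rangle=0$,

$$
k_v\big\langle(x-\ell)^3(x-d_1)s^2\big\rangle=\big\langle Ly(X-\ell r^2)\big\rangle+O(\sqrt\rho\,Q).\tag{24}
$$

For small $\rho$, the coefficient of $s^2$ has a fixed sign and stays away from zero. The left side therefore has modulus at least $cQ$. By (19) and (20), the right side has modulus at most $C(\rho\sqrt{\bar F_T}+\sqrt\rho)Q$. As $Q>0$, we get $\rho^2\bar F_T\ge c$ for small $\rho$. Lemma 1 proves (ii).

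**Part II:** By (i) and $F^*\le F_W$, only the lower bound in (iii) remains. It is trivial if $K(d)=0$, so let $d\notin\{\ell,d_1\}$ and $0<A<K(d)$. We exclude sustained motions with $\bar F_T=A/\rho^2$ when $\varepsilon=\delta+\sqrt\rho$ is small.

Apply Lemma 2 with a fixed distance interval about $d$ whose closure avoids $\ell$ and $d_1$. The constants below may depend on $A$, but not on $\delta$ or $\rho$. By (20), we may discard an initial time interval and assume $\rho|\nu|\le C$. Put

$$
\omega(t)=\frac{|L(t)|}{(d-\ell)^2},\qquad\lambda(t)=\frac{d\,\omega^2}{\bar F_T},\qquad\text{so that}\quad\rho\omega=\sqrt{A\lambda/d}\le C.
$$

Since $|x-d|\le C\varepsilon$, we have $\langle|\omega^2-r^2|\rangle\le C\varepsilon Q$. Dividing (24) by $(d-\ell)^2$ and using $|y|\le\rho(d+\delta)$ gives

$$
k_v|d-\ell||d-d_1|\,Q\le d\,\big\langle\rho\omega\,|X-\ell\omega^2|\big\rangle+C\varepsilon Q.\tag{25}
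$$

We next show that the thrust supplies the centripetal force separately at each level of $\omega$. Precisely, every locally Lipschitz function $g$ with $g(0)=0$ satisfies

$$
\big|\big\langle g(\rho\omega)(X-d\omega^2)\big\rangle\big|\le C_g\,\varepsilon Q.\tag{26}
$$

Indeed, (2) and (6) give

$$
X-d\omega^2=(xr^2-d\omega^2+r\dot y)+k_uu+\dot u.
$$

The first term contributes $O(\varepsilon Q)$, because $g(\rho\omega)$ is bounded. The second contributes $O(\rho Q)$, because $|g(\rho\omega)|\le C_g\rho|\nu|$. For the third, (21) gives $|\dot L|\le C(\rho X+|\nu|)$. Integrating by parts and using $\rho|u|\le C$, we obtain

$$
|\langle g(\rho\omega)\dot u\rangle|\le C_g\rho\langle|u||\dot L|\rangle\le C_g\rho\langle X+|\nu|^2\rangle\le C_g\rho Q.
$$

This proves (26).

On $[0,\bar F_T]$, the convex function $X\mapsto|X-\ell\omega^2|$ lies below its chord:

$$
|X-\ell\omega^2|\le\ell\omega^2+\mu X,\qquad\mu=\max\{1-2\ell\lambda/d,\,-1\}.
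$$

Here $\mu$ is a fixed function of $\rho\omega$, and $\ell+d\mu=H(\lambda)$. Applying (26) with $g(\rho\omega)=\rho\omega\mu$ gives

$$
\big\langle\rho\omega|X-\ell\omega^2|\big\rangle\le\sqrt{A/d}\,\big\langle\sqrt\lambda H(\lambda)\,\omega^2\big\rangle+C\varepsilon Q.
$$

Now fix $\eta>0$ and apply (26) with $g(\rho\omega)=\max\{\sqrt\lambda-1,0\}$. Since $X\le\bar F_T$, the signal $g(\rho\omega)(d\omega^2-X)$ is nonnegative. It is at least $c_\eta\omega^2$ where $\lambda>1+\eta$. Hence $\langle\omega^2\mathbf 1_{\lambda>1+\eta}\rangle\le C_\eta\varepsilon Q$. As $\lambda$ is bounded, (25) yields

$$
k_v|d-\ell||d-d_1|\le\sqrt{Ad}\max_{0\le\lambda\le1+\eta}\sqrt\lambda H(\lambda)+C_\eta\varepsilon.
$$

By (10) and $A<K(d)$, this is false when $\eta$ and then $\varepsilon$ are small. Lemma 1 gives $\rho^2F^*\ge A$ for all small $\delta$ and $\rho$. Letting $A\uparrow K(d)$ completes the proof. ∎

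## IV. General Funnels and Quadratic Drag

We now allow arbitrary $q_i\ge0$. The upper bounds in this section come from steady turns.

**Lemma 3.** *If a steady turn has $z\in\mathcal F$ and $|Y|<X\tan\bar\alpha_r$, then $F^*\le\sqrt{X^2+Y^2}$.*

*Proof:* We show that the linearization with state $(z,\nu)$ and input $(X,Y)$ is controllable. Otherwise, the Hautus test gives a left eigenvector, with eigenvalue $\mu\in\mathbb C$, that annihilates both input directions. As a linear form it equals $c_1x+c_2y+c_3w$. Comparing the coefficients of $u,v,x,y$ in the linearization of (6)–(7) gives

$$
c_1=-\omega c_3,\quad-c_2-D_v'(v)c_3=\mu c_3,\quad-\omega c_2=\mu c_1,\quad\omega c_1=\mu c_2.
$$

If $c_3=0$, the form vanishes. If $c_3=1$, then $c_2=\mu$, $\mu^2=-\omega^2<0$ and $2\mu=-D_v'(v)\in\mathbb R$, which is impossible.

The vector field is $C^1$, so a linear feedback stabilizes the turn with a local quadratic Lyapunov function. Fix $\bar F_T>\sqrt{X^2+Y^2}$. On a small sublevel set the inputs are admissible and $z\in\mathcal F$. The Lyapunov derivative is strictly negative on the boundary of this set, so the set remains invariant for small $W$. ∎

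### A. When small thrust suffices

**Theorem 3.** *We have $F^*=0$ if*

$$
\max\Big\{a,\sqrt{d_1^2+y_1^2}\Big\}<\min\Big\{b,\frac{d_1}{\sqrt{1-\rho^2}}\Big\},\tag{27}
$$

*and $F^*>0$ if the opposite strict inequality holds.*

**Remark 6.** The set $\mathcal T=\{(d_1,y):|y|\ge y_1\}$ consists of the centres of the vehicle's turning circles in the low-speed limit. Inequality (27) says that $\mathcal F$ meets $\mathcal T$. The opposite strict inequality says that $\overline{\mathcal F}$ misses $\mathcal T$. We do not decide the case of equality.

*Proof of Theorem 3:*

**Part I:** Under (27), choose $(d_1,y_0)\in\mathcal F$ with $y_0>y_1$. For $y=y_0$ and $\omega>0$, the first equation in (8) reads

$$
\omega y_0=k_v(x-d_1)+(q_vx^2-q_r/h)\omega.
$$

By the implicit function theorem, it has a solution $x\to d_1$ as $\omega\downarrow0$. Along these turns, $X$ and $Y$ tend to zero, $X>0$, and $|Y|/X\to(y_1/y_0)\tan\bar\alpha_r$. Lemma 3 gives $F^*=0$.

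**Part II:** Suppose that $\overline{\mathcal F}$ misses $\mathcal T$, and put $\bar x=x-d_1$. By compactness, there is $\eta>0$ such that $|y|\le(1-\eta)y_1$ at all points of $\overline{\mathcal F}$ with $|\bar x|\le\eta$. Choose a smooth, odd, nondecreasing function $\gamma$ with $\gamma'(0)>0$ and $\gamma'=0$ outside $[-\eta,\eta]$. Define

$$
V(z)=\gamma(\bar x)\,(1+\bar x^2+y^2).
$$

Write (6) as $\dot z=B(z)\nu$, and let $D=\operatorname{diag}(k_u,k_v,k_r)$ and $M=\operatorname{diag}(1,1,I_z)$. The vector $\bar\nu=[\bar u,\bar v,\bar r]^T=D^{-1}[X,Y,-hY]^T$ satisfies $\bar v=-d_1\bar r$ and $y_1|\bar r|\le\bar u$. Hence, on $\overline{\mathcal F}$,

$$
\begin{aligned}
\nabla V^TB\bar\nu&=\gamma'(\bar x)(1+\bar x^2+y^2)(\bar ry-\bar u)-2\bar x\gamma(\bar x)\bar u\\
&\le-\big(\eta\gamma'(\bar x)+2\bar x\gamma(\bar x)\big)\bar u\le-cX.
\end{aligned}
$$

Along a sustained motion, (2) gives $\nu+D^{-1}M\dot\nu=\bar\nu+O(|\nu|^2)$. Therefore

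$$
\frac d{dt}\big(V+\nabla V^TBD^{-1}M\nu\big)\le-cX+C|\nu|^2,
$$

with constants independent of $\bar F_T$. By (18), $\langle|\nu|^2\rangle\le C\bar F_T\langle X\rangle$. Averaging gives $c\langle X\rangle\le C\bar F_T\langle X\rangle$, so $\bar F_T\ge c/C$. Lemma 1 now gives $F^*>0$. ∎

### B. When no thrust suffices

**Theorem 4.** *Let $q_v,q_r>0$, and let $\mathcal I$ be the closed interval with endpoints $d_1$ and $d_2$.*

*(i) If $[a,b]$ is disjoint from $\mathcal I\cup\{\ell\}$, then $F^*=\infty$ for all sufficiently small $\rho$.*

*(ii) Suppose that $d\in(a,b)$ lies in the interior of $\mathcal I$, and put $\omega=k_v(d-d_1)/\big(q_v(d_2^2-d^2)\big)$. If $D_r(\omega)<mhd\,\omega^2\tan\bar\alpha_r$, then $F^*\le md\,\omega^2/\cos\bar\alpha_r$ for every $\rho$.*

*Proof:* (i) Consider a sustained motion with any thrust limit. For small $\rho$, the quantities $x-d_1$ and $x^2-d_2^2$ have the same fixed sign and stay away from zero. The quantity $x-\ell$ also has a fixed sign and stays away from zero. Thus $(x-\ell)\Gamma(x,s)\operatorname{sat}L$ does not change sign, and its modulus is at least

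$$
c(|s|+s^2)\min\{|s|,1\}\ge cs^2.
$$

Multiply (22) by $\operatorname{sat}L$ and average. We have $\langle\dot L\operatorname{sat}L\rangle=0$ and $|\operatorname{sat}L|\le\min\{1,C|\nu|\}$. Hence, by (19),

$$
c\langle s^2\rangle\le C\rho\langle X+r^2\rangle+C\langle\beta|\nu|\rangle\le C\sqrt\rho\,Q.
$$

Since $\langle s^2\rangle\ge(1-C\sqrt\rho)Q$ and $Q>0$, this is impossible for small $\rho$. None of the constants depends on $\bar F_T$, so Lemma 1 gives $F^*=\infty$.

(ii) Here $\omega>0$ and $\Gamma(d,\omega)=0$. By (8), there is a steady turn with $z=(d,0)$, and Lemma 3 applies. ∎

## V. Examples

The following values are computed from the theorems. We report no simulations or experiments.

Take $\bar\alpha_r=\pi/6$, the largest rudder limit allowed in [1], and an illustrative hull with $k_v=5k_u$. Then $y_1^2=75d_1^2$. By Theorem 3, every orientation funnel with $\rho<\sqrt{75/76}\approx0.9934$ has $F^*>0$, whatever the distance limits. This includes all bearing tolerances up to $83^\circ$. In contrast, the values $a=0.5$ m, $b=28$ m and $\rho=0.9999$ used in [1] satisfy (27) for every $d_1$ between $0.01$ m and $3.2$ m. For such a hull, a nearly open orientation funnel is necessary if small disturbances are to be handled with small thrust.

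For the pulsed regime, take linear drag and $d=2\ell\ne d_1$. The optimal duty cycle in (9) is $1/2$, and $\Theta=1/2$. In the limit (23), running the engine half of the time halves the thrust rating that steady circling would require.

## VI. Conclusion

For a rigid-body USV with linear drag and forward-only thrust, we found the leading-order thrust needed to hold narrow distance and orientation funnels, together with a feedback that approaches it. We also located, apart from a boundary case, the funnels that can be held with arbitrarily small thrust. With quadratic sway and yaw drag, narrow orientation funnels are infeasible outside an explicit set of distances.

The lower bounds hold from every initial state, while the upper bounds assume that the vehicle is already circling. Entering that motion from rest inside a shrinking funnel remains open. So do the exact constant for a distance funnel of fixed width and the extension to unequal added masses.
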